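# On the Number of GAN-generated Samples That Can Be Released Privately

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Sekar and Fanti showed that $n$ samples from a GAN trained on $m$ records are differentially private with $\delta$ of order $n/m$. Publishing $n$ random records gives the same rate. We ask which other rates an optimal generator can have, and find essentially one. Every bounded discriminator class has a critical error level. Below it, the number of samples that can be released without noisy training is linear in $m$, and asymptotically they leak as much as if a fixed fraction were copies of records. Above it, the number is quadratic in $m$, unless the data are not needed at all. We identify the leading constants and the optimal ROC curves for membership inference in both phases. No assumption is made on the generator architecture, and the discriminators need only be bounded.

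## 1 Introduction

A generative adversarial network (GAN) fits a distribution that a class $\mathcal F$ of discriminators cannot tell apart from the training data. When only generated samples are published, the randomness of sampling offers some protection by itself. Lin, Sekar and Fanti (2021) quantified it. Under structural assumptions, and neglecting training errors, they obtained $(\epsilon,\delta)$-differential privacy with $\delta=O(n/m)$. They noted that a generator which copies a random record does equally well.

Smooth parametric generators can do better: one record moves their parameters by $O(1/m)$, which takes about $m^2$ samples to detect. One might expect richer discriminator classes to fill the range between $m$ and $m^2$, as they do for nonparametric estimation rates. This suggests a question. *For a given discriminator class and error $\alpha$, by how much can the best generator beat copying?*

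We answer it for every bounded class, at every error except one critical value $\alpha_*$.

- **Differential privacy.** For fixed $(\epsilon,\delta)$, the largest private release has size
$$
(1+o(1))\,\frac{\log\frac1{1-\delta}}{c(\alpha)}\,m\quad(\alpha<\alpha_*),\qquad
(1+o(1))\,\frac{\rho(\epsilon,\delta)^2}{\Lambda(\alpha)}\,m^2\quad(\alpha>\alpha_*).
$$
Here $c$ and $\Lambda$ depend only on $\mathcal F$ and $\alpha$, and $\rho$ is the parameter of the Gaussian mechanism. Thus rates such as $m\log m$ or $m^{3/2}$ do not occur. In the quadratic phase we also find the optimal order for $\delta$ as small as $e^{-\Omega(\sqrt m)}$.

- **Membership inference.** The optimal worst-case ROC curve has one of two limits. Below $\alpha_*$ it is the piecewise linear curve that Lin et al. use as an outer bound. Above $\alpha_*$ it is the curve of a Gaussian shift.

The main tool converts a generator that beats copying by a sufficient constant factor, at a single training size, into one with quadratic release size. It averages square roots of densities over resampled training sets.

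Section 2 reviews earlier work. Sections 3 and 4 treat the two privacy notions, and Section 5 discusses limitations.

## 2 Background and Related Work

**Discriminators.** Let $X$ be a measurable space with measurable points, and let $\mathcal F$ be a nonempty class of measurable functions $X\to[0,1]$. We identify measures with their densities under a common dominating measure, and write
$$
d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|P(f)-Q(f)|,\qquad H(P,Q)=\|\sqrt P-\sqrt Q\|_2 .
$$
Recall that $d_{\mathcal F}\le d_{\rm TV}\le H$ and $H^2\le2d_{\rm TV}$. Also, $H^2$ is jointly convex, and $1-H^2/2$ is multiplicative over products.

**Differential privacy.** Two datasets are *neighbors* if they differ in at most one entry. For real $\epsilon$, put $\delta_\epsilon(P,Q)=\int(P-e^\epsilon Q)_+$. A mechanism is $(\epsilon,\delta)$-differentially private if $\delta_\epsilon\le\delta$ for its output laws on all neighbors. The Gaussian profile is
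$$
\delta^{\rm G}_\epsilon(\sigma)=\delta_\epsilon\big(\mathcal N(\sigma,1),\mathcal N(0,1)\big).
$$
For $\epsilon\ge0$ it increases continuously and strictly from $0$ to $1$. Let $\rho(\epsilon,\delta)$ solve $\delta_\epsilon^{\rm G}(\rho)=\delta$.

**Privacy from sampling.** Guarantees that depend on the release size are known for smoothed histograms (Wasserman and Zhou, 2010), marginal-matching densities (Boedihardjo et al., 2021), Gaussian generators (Miura et al., 2023) and linear regression (Pierquin et al., 2025). Raskhodnikova et al. (2021) and Cheu and Nayak (2024) study private sampling from particular families.

Two recent papers are closest. Min and Shen (2026) obtain quadratic release capacity and Gaussian power curves for regular parametric generators trained by noisy gradient descent. Bi et al. (2026) find the leading constant for one purely private sample from a finite alphabet. Our results optimize over all generators for an arbitrary discriminator class. The regularity needed for a Gaussian limit is constructed in the proof.

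**Stability and privacy.** A binary class admits private query release exactly when its Littlestone dimension is finite (Alon et al., 2019; Bousquet et al., 2020; Ghazi et al., 2021). Reductions between privacy and replicability can amplify privacy parameters at polynomial cost (Bun et al., 2023; Kalavasis et al., 2023). These results concern feasibility and polynomial equivalence. Exact release sizes require a transformation that loses only a factor $1+o(1)$.

Our transformation draws on subsample-and-aggregate (Nissim et al., 2007), the stability of bagging (Soloff et al., 2024) and the suppression of rare outputs (Korolova et al., 2009). Vyas et al. (2023) combine generative models through a geometric mean of densities. The central limit argument is classical (Le Cam, 1986), and its role in privacy is developed by Dong et al. (2022).

## 3 Bounds on Differential Privacy

A *rule of size $m$* assigns a probability measure $g_D$ on $X$ to each $D\in X^m$. The release consists of $n$ independent draws from $g_D$. This covers any training algorithm with a fixed seed. Put
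$$
\delta_g(n,\epsilon)=\sup_{D,D'\text{ neighbors}}\delta_\epsilon(g_D^n,g_{D'}^n).
$$

Throughout, $\mu$ and $\nu$ range over finitely supported distributions, and $\bar g(\mu)=\mathbb E_{D\sim\mu^m}g_D$. A rule is *$\alpha$-accurate* if $d_{\mathcal F}(\bar g(\mu),\mu)\le\alpha$ for all $\mu$. Our converses need only this weak requirement. The rules we construct satisfy the stronger one that
$$
d_{\mathcal F}(g_D,\hat\mu_D)\le\alpha\quad\text{for every }D,\tag{1}
$$
where $\hat\mu_D$ is the empirical distribution.

Two constants govern the answer. The first is the *copying rate*
$$
c(\alpha)=\inf\{k\,\delta_g(1,\epsilon):\ k\ge1,\ 0\le\epsilon<\infty,\ g\text{ is an $\alpha$-accurate rule of size }k\}.
$$
Copying shows that $c(\alpha)\le1$. The second is a Lipschitz constant, normalized like a Fisher information:
$$
\Lambda(\alpha)=\inf\{4s^2:\ \exists G\ \forall\mu,\nu,\ \ d_{\mathcal F}(G(\mu),\mu)\le\alpha,\ \ H(G(\mu),G(\nu))\le s\,d_{\rm TV}(\mu,\nu)\}.
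$$
Here $G$ takes values in the probability measures on $X$, and $\inf\emptyset=\infty$. Define the *critical error*
$$
\alpha_*=\inf\{\alpha\ge0:\Lambda(\alpha)<\infty\}\in[0,1].
$$
Mixing two maps shows that $\Lambda$ is convex, hence continuous on $(\alpha_*,\infty)$. It vanishes only when rules that ignore the data achieve every error larger than $\alpha$.

In the following statements, limits are taken as $m\to\infty$, and $0<\tau<\infty$.

**Theorem 1 (Achievability).**

*(a) If $n/m\to\tau$, there are rules satisfying (1) such that $\limsup\delta_g(n,\epsilon)\le1-e^{-c(\alpha)\tau}$ for all $\epsilon\ge0$.*

*(b) If $\alpha>\alpha_*$ and $n/m^2\to\tau$, there are rules satisfying (1) such that $\limsup\delta_g(n,\epsilon)\le\delta^{\rm G}_\epsilon\big(\sqrt{\Lambda(\alpha)\tau}\big)$ for all real $\epsilon$.*

**Theorem 2 (Converse).**

*(a) For all $m,n,\epsilon$, every $\alpha$-accurate rule has $\delta_g(n,\epsilon)\ge1-(1-c(\alpha)/m)^n$. If $\alpha<\alpha_*$, then $c(\alpha)\ge(\alpha_*-\alpha)^2/2048$.*

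*(b) If $\alpha>\alpha_*$ and $n/m^2\to\tau$, every sequence of $\alpha$-accurate rules has $\liminf\delta_g(n,\epsilon)\ge\delta^{\rm G}_\epsilon\big(\sqrt{\Lambda(\alpha)\tau}\big)$.*

Let $N(m)$ be the supremum of those $n$ for which some $\alpha$-accurate rule of size $m$ has $\delta_g(n,\epsilon)\le\delta$. Since $\delta_g$ is nondecreasing in $n$, the two theorems give our main result.

**Corollary 1 (Dichotomy).** *For every $\mathcal F$, every $\epsilon\ge0$ and every $\delta\in(0,1)$,*
$$
\frac{N(m)}m\to\frac{\log\frac1{1-\delta}}{c(\alpha)}\in(0,\infty)\quad\text{if }\alpha<\alpha_*,
\qquad
\frac{N(m)}{m^2}\to\frac{\rho(\epsilon,\delta)^2}{\Lambda(\alpha)}\in(0,\infty]\quad\text{if }\alpha>\alpha_* .
$$

Meaningful privacy requires $\delta$ to shrink with $m$. The same constant controls that regime.

**Theorem 3 (Small $\delta$).** *Let $\alpha>\alpha_*$ and $\Lambda(\alpha)>0$. There is $M=M(\mathcal F,\alpha)$ such that, whenever $0<\epsilon\le1$, $0<\delta\le\epsilon^4/100$ and $m\ge M\log^2(1/\delta)/\epsilon$,*
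$$
N(m)=\Theta\!\left(\frac{\epsilon^2m^2}{\Lambda(\alpha)\log(1/\delta)}\right),
$$
*with absolute implied constants.*

Both phases occur for familiar discriminators.

**Proposition 1 (Examples).**

1. *If $\mathcal F$ is totally bounded in the supremum norm, then $\alpha_*=0$.*
2. *For all $1$-Lipschitz functions $\mathbb R^d\to[0,1]$, we have $\alpha_*=1$ and $c(\alpha)=(1-\alpha)_+$.*
3. *For the thresholds $\mathbf 1[x\le b]$, $0\le b<1$, on $[0,1]$, we have $\alpha_*=1/2$ and $c(\alpha)=(1-2\alpha)_+$.*
4. *A countable binary class on a countable domain has $\alpha_*=0$ if its Littlestone dimension is finite, and $\alpha_*\ge1/2$ otherwise.*

(Proof in Appendix E.)

**Discussion.** Lin et al. assume bounded discriminators that are uniformly Lipschitz in finitely many bounded parameters. By part 1, this alone places every positive error in the quadratic phase. By part 3, uniform convergence of the discriminator loss does not suffice.

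Noisy training cannot give $\delta=o(1/m)$ below $\alpha_*$. One sample from a randomly trained generator has law $\mathbb E g_D$, which is itself a rule. So any $\alpha$-accurate training procedure has $\delta\ge c(\alpha)/m$ for every finite $\epsilon$, even when it releases a single sample.

### 3.1 Proof of Theorem 1

**Part (a).** Fix an $\alpha$-accurate rule $g$ of size $k$ and a number $K\ge1$. Put $w=\delta_g(1,\log K)$. On datasets of size $m$, use $h_D=\bar g(\hat\mu_D)$, which satisfies (1).

Let $D,D'$ differ at index $i$. Condition on whether the $k$ resampled indices contain $i$ zero times, once, or more often:
$$
h_D=p_0R+p_1P+p_2W,\qquad p_0\ge1-k/m,\quad p_1\le k/m,\quad p_2\le k^2/m^2 .
$$
The law $R$ is the same for $D'$. Redrawing the single occurrence of $i$ among the other indices shows, by convexity, that $\int(P-KR)_+\le w$.

Let $U$ be the normalization of $p_0R+p_1\min(P,KR)$, and put $\beta=kw/m+k^2/m^2$. Then $h_D\ge(1-\beta)U$, and $U/R=1+O(1/m)$ uniformly. Define $U'$ likewise for $D'$. Since $H(U^n,U'^n)=O(\sqrt n/m)$,
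$$
\int\min(h_D^n,h_{D'}^n)\ge(1-\beta)^n\big(1-O(\sqrt n/m)\big)\to e^{-kw\tau}.
$$
Now use $\delta_\epsilon\le d_{\rm TV}$, and let $kw$ approach $c(\alpha)$ along a diagonal sequence.

The construction also gives $\delta_h(1,\log2)\le\beta$ for large $m$. Hence $c(\alpha)$ is unchanged if we restrict to permutation-invariant rules satisfying (1).

**Part (b).** Fix $\eta\in(0,1/8]$. Let $\psi^2$ be the density of $e^{Z/\eta}$ for standard normal $Z$, with $\psi\ge0$. Note that $\psi$ is bounded. Put
$$
\phi(a)=ae^{-\theta/a},\qquad\phi(0)=0,
$$
where $\theta\in(0,1]$ is small enough that $\int_0^\infty(\psi-\phi\circ\psi)^2\le\eta^2$.

> **Algorithm 1: Square-root bagging.**
>
> **Input:** a rule $g$ of size $k$ and a finitely supported distribution $\mu$.
>
> 1. On $X\times(0,\infty)$, set $U_S(y,u)=\psi(u/g_S(y))$, with value $0$ where $g_S(y)=0$.
> 2. Average: $a_\mu=\mathbb E_{S\sim\mu^k}U_S$.
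> 3. Let $P_\mu$ be the probability density proportional to $\phi(a_\mu)^2$.
>
> **Output:** $G(\mu)$, the marginal of $P_\mu$ on $X$.

To see the purpose of square roots, consider a region generated only when one particular record is resampled. Ordinary bagging multiplies its mass by about $k/m$, whereas averaging square roots multiplies it by about $(k/m)^2$. The extra coordinate makes the square roots bounded while barely changing distances. This allows $\phi$ to suppress outputs that few resamples support.

**Lemma 1 (Smoothing).** *Suppose that*

*(i) $H(g_S,g_{S'})\le s/k$ for all neighbors $S,S'$, and*

*(ii) $\mathbb EH^2(g_S,g_{S'})\le\eta^2$ for independent $S,S'\sim\mu^k$ and every $\mu$.*

*Then $d_{\rm TV}(G(\mu),\bar g(\mu))\le4\eta$. Moreover, if $d_{\rm TV}(\mu,\nu)\le t$ and $L=\log(P_\mu/P_\nu)$, then*
$$
H(P_\mu,P_\nu)\le(1+3\eta)st,\qquad
\int\big(\sqrt{P_\mu}-\sqrt{P_\nu}\big)^2\exp\sqrt{\frac{\min(|L|,1)}{C_\eta kt}}\le25s^2t^2,\tag{2}
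$$
*where $C_\eta$ depends only on $\eta$. Condition (ii) follows from (i) when $k\ge s^2/\eta^2$.*

(Proof in Appendix A.)

For a pair $P,Q$ and $K>1$, define
$$
E_K=\{Q/K\le P\le KQ\},\qquad v_K=\int_{E_K}(\sqrt P-\sqrt Q)^2,\qquad\zeta_K=P(E_K^c)+Q(E_K^c).
$$
Off $E_K$ we have $(\sqrt P-\sqrt Q)^2\ge(1-K^{-1/2})^2\max(P,Q)$. Therefore
$$
\zeta_K\le2(1-K^{-1/2})^{-2}\int_{E_K^c}(\sqrt P-\sqrt Q)^2.\tag{3}
$$

**Lemma 2 (Gaussian limit).** *Consider a sequence of pairs $(P,Q)$ with $n\to\infty$, $K\to1$, $nH^2(P,Q)=O(1)$ and $4nv_K\to\sigma^2$. Fix a real $\epsilon$. If $\zeta_K\to0$, then $\liminf\delta_\epsilon(P^n,Q^n)\ge\delta_\epsilon^{\rm G}(\sigma)$. If $n\zeta_K\to0$, then $\delta_\epsilon(P^n,Q^n)\to\delta_\epsilon^{\rm G}(\sigma)$.*

(Proof in Appendix B.)

Choose $\eta$ with $\alpha-4\eta>\alpha_*$, and $s$ with $4s^2>\Lambda(\alpha-4\eta)$. Let $G_0$ be a corresponding map from the definition of $\Lambda$. Apply Algorithm 1 to $g_S=G_0(\hat\mu_S)$ with $k=\lceil s^2/\eta^2\rceil$. By Lemma 1, the rule $h_D=G(\hat\mu_D)$ satisfies (1).

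For neighbors $D,D'$, the laws $h_D,h_{D'}$ are marginals of a pair satisfying (2) with $t=1/m$. Take $K=\exp(m^{-1/4})$. By (2) and (3), $\zeta_K$ decays faster than any power of $m$, uniformly over neighbors. Applying Lemma 2 along subsequences of nearly worst pairs gives
$$
\limsup\delta_h(n,\epsilon)\le\delta^{\rm G}_\epsilon\big(2(1+3\eta)s\sqrt\tau\big).
$$
Let $\eta\to0$ and $4s^2\to\Lambda(\alpha)$, diagonalizing over rational $\epsilon$. Monotonicity in $\epsilon$ and continuity of the limit handle the remaining $\epsilon$. ∎

### 3.2 Proof of Theorem 2

We separate the influence of a record into small and large changes of likelihood. For a rule $g$ of size $m$ and $K>1$, put
$$
v=\sup v_K(P,Q),\qquad w=\sup P(\{P>KQ\}).
$$
Both suprema run over $(P,Q)=(g_D,g_{D'})$ for neighbors $D,D'$.

**Lemma 3.** *If $d_{\rm TV}(\mu,\nu)=t$, then $H(\bar g(\mu),\bar g(\nu))\le m\sqrt{Kv}\,t+2\sqrt{mwt}$.*

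(Proof in Appendix C.) The square-root term is what copying produces. It can be removed once its coefficient is small.

**Lemma 4 (Self-improvement).** *Let $g$ be $\alpha$-accurate, let $\eta\in(0,1/8]$, and suppose $mw\le\eta^2/16$. For every positive integer $k\ge4Km^2v/\eta^2$,*
$$
\Lambda(\alpha+4\eta)\le4(1+3\eta)^2\big(m\sqrt{Kv}+2\sqrt{mwk}\big)^2 .
$$

*Proof.* The rule $S\mapsto\bar g(\hat\mu_S)$ of size $k$ is $\alpha$-accurate. By Lemma 3 it satisfies condition (i) of Lemma 1 with $s=m\sqrt{Kv}+2\sqrt{mwk}$. The hypotheses give $s\le\eta\sqrt k$, so (ii) also holds. The output of Algorithm 1 then has error at most $\alpha+4\eta$ and Lipschitz constant at most $(1+3\eta)s$. ∎

**Part (a).** Write $c=c(\alpha)$. By its definition, for each $K>1$ there are neighboring laws $P,Q$ and a set $E$ with
$$
P(E)-KQ(E)\ge c/m-1/K.
$$
Thus $P(E)\ge c/m-1/K$ and $Q(E)\le2/K$. Consider the event that some released sample lies in $E$, and let $K\to\infty$. Its probability tends to $0$ under $Q^n$. Under $P^n$ it is at least $1-(1-c/m)^n-o(1)$. This proves the first claim.

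For the second, put $\eta=(\alpha_*-\alpha)/8$ and suppose $c<\eta^2/32$. Then some $\alpha$-accurate rule of some size $m$ has $m\delta_g(1,\epsilon)<\eta^2/32$. Take $K=2e^\epsilon$. The set $E=\{P>KQ\}$ satisfies $P(E)\le P(E)/2+\delta_g(1,\epsilon)$, so $mw\le\eta^2/16$. Lemma 4 gives $\Lambda(\alpha+4\eta)<\infty$. This contradicts $\alpha+4\eta<\alpha_*$.

**Part (b).** It suffices to argue along subsequences. If $n\sup H^2(g_D,g_{D'})\to\infty$, some neighboring releases have total variation distance tending to $1$, and we are done.

Otherwise assume $\sup H^2=O(m^{-2})$, and take $K=\exp(m^{-1/4})$. By (3), $\zeta_K=O(m^{-3/2})$ uniformly over neighbors. Hence $mw\to0$.

Pass to a subsequence on which $m^2v\to V$. Fix $\eta$ and an integer $k>4V/\eta^2$. Lemma 4 applies for large $m$, and in the limit it gives
$$
\Lambda(\alpha+4\eta)\le4(1+3\eta)^2V.
$$
Letting $\eta\to0$ yields $\Lambda(\alpha)\le4V$.

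Finally, choose neighboring pairs with $v_K=v-o(m^{-2})$. Lemma 2 applies to them with $\sigma^2=4V\tau\ge\Lambda(\alpha)\tau$. ∎

### 3.3 Proof of Theorem 3

Write $r=\log(1/\delta)$ and $\Lambda=\Lambda(\alpha)$, and let $C$ denote absolute constants. Choose $\eta\le1/8$ so that $\alpha-4\eta>\alpha_*$ and both values $\Lambda(\alpha\pm4\eta)$ are within a factor $2$ of $\Lambda$.

**Lower bound on $N$.** Use the rule from the proof of Theorem 1(b), with $s^2=\Lambda$. Put $\lambda=4r/\epsilon$ and $V=25\Lambda/m^2$. For $M$ large, (2) gives, for the pair $P,Q$ associated with any neighbors,
$$
\int(\sqrt P-\sqrt Q)^2\exp\sqrt{2r\lambda\min(|L|,1)}\le V .
$$
The exponent is at least $\lambda|L|$ on $E=\{|L|\le\epsilon/2\}$, and at least $2r$ off $E$. By (3),
$$
\zeta:=P(E^c)+Q(E^c)\le CV\delta^2/\epsilon^2.
$$
On $E$ we have $QL^2\le C(\sqrt P-\sqrt Q)^2$. We also have $e^{\lambda L}\le1+\lambda(e^L-1)+\frac12\lambda^2L^2e^{\lambda|L|}$. Therefore
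$$
\int_EPe^{(\lambda-1)L}=\int_EQe^{\lambda L}\le1+\lambda\zeta+C\lambda^2V\le1+C\lambda^2V .
$$
A union bound and Markov's inequality give
$$
\delta_\epsilon(P^n,Q^n)\le P^n\Big(\sum_iL_i>\epsilon\Big)\le n\zeta+\exp(Cn\lambda^2V-3r).
$$
This is at most $\delta$ when $n\le c_0\epsilon^2/(rV)$, for a small absolute constant $c_0$.

**Upper bound on $N$.** We use a converse to composition.

**Lemma 5.** *Let $\epsilon,\delta$ be as in Theorem 3, and let $n\ge r$. If $\delta_\epsilon(P^n,Q^n)$ and $\delta_\epsilon(Q^n,P^n)$ are at most $\delta$, then*
$$
P(\{P>4eQ\})\le4\delta/n,\qquad H^2(P,Q)\le C\epsilon^2/(nr).
$$

(Proof in Appendix D.)

Suppose an $\alpha$-accurate rule privately releases $n\ge\max(r,64\delta m/\eta^2)$ samples. With $K=4e$, Lemma 5 gives $mw\le\eta^2/16$. Apply Lemma 4 with the least admissible $k$, for which
$$
2\sqrt{mwk}\le m\sqrt{Kv}+2\sqrt{mw}.
$$
Both $v$ and, by (3), $w$ are at most $C\sup H^2$. Hence
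$$
\Lambda/2\le Cm^2\sup H^2\le Cm^2\epsilon^2/(nr),
$$
which is the required bound on $n$. For $M$ large, $\max(r,64\delta m/\eta^2)$ also lies below that bound. ∎

## 4 Bounds on Robustness to Membership Inference Attacks

We consider an informed attacker. It chooses a pair of neighboring datasets, possibly at random, and knows its choice. It then sees $n$ samples generated from one of the two and guesses which. Let $\mathrm{ROC}_g(x)$ be the supremum of its true positive rate at false positive rate at most $x$. Randomization makes this curve concave.

The attacker of Lin et al. does not know the other records. When it is limited to $n$ samples, our upper bounds apply to it as well.

**Theorem 4 (Optimal ROC curve).** *With $\Phi$ the standard normal distribution function, define*
$$
R(x)=\begin{cases}
\min\{1,\ x+1-e^{-c(\alpha)\tau}\},&\text{if }\alpha<\alpha_*\text{ and }n/m\to\tau,\\[2pt]
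\Phi\big(\Phi^{-1}(x)+\sqrt{\Lambda(\alpha)\tau}\big),&\text{if }\alpha>\alpha_*\text{ and }n/m^2\to\tau .
\end{cases}
$$
*Every sequence of $\alpha$-accurate rules has $\liminf\mathrm{ROC}_g(x)\ge R(x)$ for all $x\in(0,1)$. Some sequence satisfying (1) has $\mathrm{ROC}_g(x)\to R(x)$ for all such $x$.*

**Corollary 2 (Optimal AUC).** *The least limiting area under the ROC curve is $1-\frac12e^{-2c(\alpha)\tau}$ in the linear phase and $\Phi\big(\sqrt{\Lambda(\alpha)\tau/2}\big)$ in the quadratic phase.*

**Discussion.** The phases differ most at low false positive rates. In the linear phase, the attacker detects a record with probability $1-e^{-c(\alpha)\tau}$ while making arbitrarily few false accusations. In the quadratic phase, its power vanishes with its false positive rate.

### 4.1 Proof of Theorem 4

Every attack satisfies $\mathrm{TP}\le e^\epsilon\,\mathrm{FP}+\delta_g(n,\epsilon)$ for all real $\epsilon$. The upper bounds follow from Theorem 1. In the linear phase, take $\epsilon=0$. In the quadratic phase, use
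$$
\inf_\epsilon\{e^\epsilon x+\delta^{\rm G}_\epsilon(\sigma)\}=\Phi(\Phi^{-1}(x)+\sigma).
$$

For the linear lower bound, put $q=1-(1-c(\alpha)/m)^n$. The tests in the proof of Theorem 2(a) approach or dominate the point $(0,q)$. Swapping the datasets and complementing the test gives $(1-q,1)$. Concavity supplies the segment between these points.

For the quadratic lower bound, take the pairs from the proof of Theorem 2(b). Either their releases become perfectly distinguishable, or Appendix B provides a statistic with limits $\mathcal N(\pm\sigma^2/2,\sigma^2)$, where $\sigma^2\ge\Lambda(\alpha)\tau$. Thresholding it gives the bound. If $\sigma=0$, random guessing suffices.

Corollary 2 follows by integration. ∎

## 5 Discussion

Away from one error level, the $n/m$ guarantee is either optimal or can be improved all the way to a quadratic release. The reason is Lemma 4: a constant-factor advantage over copying at one training size yields a Lipschitz generator at all sizes.

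**Limitations and future work.**

(1) We do not determine the growth of $N(m)$ at $\alpha=\alpha_*$.

(2) Algorithm 1 averages over all resamples and evaluates densities. We make no claim of computational efficiency.

(3) Accuracy is required for every data distribution, and the ROC lower bounds concern an informed attacker. Restricted families of distributions may behave differently.

(4) The release sizes concern samples that are independent given the data. Secret training noise shared by all samples can permit larger releases, although it cannot give negligible $\delta$ below $\alpha_*$.

## Appendix

### A Proof of Lemma 1

For given $\mu,\nu$, only finitely many laws $g_S$ occur, so they have a common dominating measure. Multiplying all densities at $y$ by the same factor rescales $u$ and multiplies the output density by that factor. Hence $G(\mu)$ does not depend on the dominating measure.

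The Efron–Stein inequality, applied to $\sqrt{g_S(y)}$ and integrated over $y$, bounds the expectation in (ii) by $k(s/k)^2$. This proves the last assertion of the lemma.

**The extra coordinate.** For $p>0$, the function $\psi(u/p)^2$ is $p$ times the density of $pe^{Z/\eta}$. So $U_S^2$ has marginal $g_S$. With $\ell=\log(p/q)$,
$$
\int_0^\infty\big(\psi(u/p)-\psi(u/q)\big)^2du=p+q-2\sqrt{pq}\,e^{-\eta^2\ell^2/8}\le(1+\eta^2)(\sqrt p-\sqrt q)^2 .
$$
Here we used $(\sqrt p-\sqrt q)^2=4\sqrt{pq}\sinh^2(\ell/4)\ge\sqrt{pq}\,\ell^2/4$. The bound also holds if $pq=0$. Thus
$$
\|U_S-U_{S'}\|_2\le\sqrt{1+\eta^2}\,H(g_S,g_{S'}).
$$

**Accuracy.** By (ii),
$$
\mathbb E\|a_\mu-U_S\|_2^2=\tfrac12\mathbb E\|U_S-U_{S'}\|_2^2\le\eta^2 .
$$
The derivative $\phi'(a)=(1+\theta/a)e^{-\theta/a}$ lies in $[0,1]$. The choice of $\theta$ gives $\|\phi(U_S)-U_S\|_2\le\eta$. Hence $\mathbb E\|\phi(a_\mu)-U_S\|_2\le2\eta$, and
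$$
z_\mu:=\|\phi(a_\mu)\|_2\in[1-2\eta,1].
$$
Normalizing moves $\phi(a_\mu)$ by at most $2\eta$, so $\mathbb EH(P_\mu,U_S^2)\le4\eta$. Taking marginals and averaging gives $d_{\rm TV}(G(\mu),\bar g(\mu))\le4\eta$.

**The Lipschitz bound.** We may assume $s\le\sqrt2k$. Write $a,a',z,z'$ for $a_\mu,a_\nu,z_\mu,z_\nu$, and put $B=\sup\psi$. Couple $\mu^k$ and $\nu^k$ with at most $kt$ disagreements in expectation. Then
$$
\|a-a'\|_2\le\sqrt{1+\eta^2}\,st,\qquad\|a-a'\|_\infty\le Bkt,\qquad|z-z'|\le\|a-a'\|_2 .
$$
The identity
$$
\|\phi(a)-\phi(a')\|_2^2=(z-z')^2+zz'H^2(P_\mu,P_\nu)
$$
gives $H(P_\mu,P_\nu)\le\sqrt{1+\eta^2}\,st/(1-2\eta)\le(1+3\eta)st$.

**The tail bound.** Put $b=\max(a,a')\le B$, and ignore points where $b=0$. We claim that
$$
\min(|L|,1)\le C_1kt/b^2,\tag{4}
$$
where $C_1$ depends only on $B$.

If $Bkt>b/2$, then $1\le2B^2kt/b^2$, and (4) holds. Otherwise $\min(a,a')\ge b/2$. Between $a$ and $a'$ we then have
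$$
(\log\phi)'(x)=1/x+\theta/x^2\le(2B+4)/b^2.
$$
Now (4) follows from $L=2\log(\phi(a)/\phi(a'))-2\log(z/z')$ and $|2\log(z/z')|\le4kt$.

Next, $\phi'(x)\le2e^{-\theta/(2b)}$ for $x\le b$, and $\phi(a')\le a'e^{-\theta/(2b)}$. Since $z,z'\ge3/4$,
$$
e^{\theta/(2b)}\big|\sqrt{P_\mu}-\sqrt{P_\nu}\big|\le\tfrac83|a-a'|+\tfrac{16}9a'|z-z'| .
$$
The right side has $L_2$ norm at most $5st$. By (4), $\theta/b$ dominates the exponent in (2) when $C_\eta=C_1/\theta^2$. ∎

### B Proof of Lemma 2

Write $E=E_K$, and let $P',Q'$ be $P,Q$ conditioned on $E$. Put $h=H(P',Q')$. Then
$$
v_K=\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2+\sqrt{P(E)Q(E)}\,h^2 .
$$
Cauchy–Schwarz on $E^c$ gives $|P(E)-Q(E)|\le\sqrt{2\zeta_K}\,H(P,Q)=o(n^{-1/2})$. Hence $4nh^2\to\sigma^2$.

The function $\xi=\sqrt{P'/Q'}-1$ tends to zero uniformly. Under $Q'$ it has mean $-h^2/2$ and second moment $h^2$. Therefore
$$
\log(P'/Q')=2\xi-(1+o(1))\xi^2
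$$
has mean $-(2+o(1))h^2$ and variance $(4+o(1))h^2$.

By Lindeberg's theorem, the log-likelihood ratio $T$ of $n'=(1-o(1))n$ samples tends to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $Q'$. By symmetry, it tends to $\mathcal N(\sigma^2/2,\sigma^2)$ under $P'$. Consequently
$$
\delta_\epsilon(P'^{\,n'},Q'^{\,n'})=\mathbb E_{P'}(1-e^{\epsilon-T})_+\to\delta^{\rm G}_\epsilon(\sigma).
$$

Take $n'=\lfloor(1-\sqrt{\zeta_K})n\rfloor$. By Markov's inequality, under either law at least $n'$ of the $n$ samples lie in $E$ with probability $1-o(1)$. Keeping the first $n'$ of these is a post-processing whose output laws are within $o(1)$ of $P'^{\,n'}$ and $Q'^{\,n'}$ in total variation. This proves the lower bound.

If $n\zeta_K\to0$, then $P^n,Q^n$ are themselves within $o(1)$ of $P'^{\,n},Q'^{\,n}$, which proves convergence. ∎

### C Proof of Lemma 3

Write $\nu-\mu=t(\pi_+-\pi_-)$ with probability measures $\pi_\pm$. For $x\in[0,1]$, put $\mu_x=(1-x)\mu+x\nu$ and $G_x=\bar g(\mu_x)$. The density $G_x$ is a polynomial in $x$.

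Choose a uniform position and fill all other positions independently from $\mu_x$. Let $P,Q,R$ be the generated laws when the chosen position is filled from $\pi_+,\pi_-,\mu_x$, respectively. These three laws come from pairwise neighboring datasets, and
$$
G_x=\mathbb ER,\qquad\partial_xG_x=mt\,\mathbb E(P-Q).
$$
Let $A=\{\max(P,Q)\le K\min(P,Q,R)\}$. Split $\partial_xG_x=p_x+q_x$ by inserting $\mathbf 1_A$ and $\mathbf 1_{A^c}$ in the expectation.

On $A\subseteq E_K$ we have $|P-Q|\le2\sqrt{KR}\,|\sqrt P-\sqrt Q|$. Cauchy–Schwarz gives $|p_x|\le2\sqrt{G_x}\,b_x$, where
$$
b_x=mt\big(K\,\mathbb E[(\sqrt P-\sqrt Q)^2\mathbf 1_A]\big)^{1/2},\qquad\|b_x\|_2\le mt\sqrt{Kv}.
$$
Off $A$, the larger of $P,Q$ exceeds $K$ times one of the other two densities. There are four such cases, so $\|q_x\|_1\le4mtw$.

Fix a point of $X$ and $\gamma>0$, and set $J_x=G_x+\int_x^1|q_u|\,du+\gamma$. Then $\partial_xJ_x\le|p_x|\le2\sqrt{J_x}\,b_x$. Integrating $\partial_x\sqrt{J_x}$ and letting $\gamma\to0$ gives
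$$
\sqrt{G_1}-\sqrt{G_0}\le\int_0^1b_x\,dx+\Big(\int_0^1|q_x|\,dx\Big)^{1/2}.
$$
Reversing $x$ bounds the opposite difference by the same quantity. Taking $L_2$ norms finishes the proof. ∎

### D Proof of Lemma 5

Let $E=\{P>4eQ\}$ and $p=P(E)$, and assume $p>0$. Put $j=\min(n,\lfloor1/p\rfloor)$. Apply privacy to the event that one of the first $j$ samples lies in $E$:
$$
jp/2\le1-(1-p)^j\le jp/4+\delta .
$$
Thus $jp\le4\delta<1/2$. Since $p\lfloor1/p\rfloor\ge1/2$, we must have $j=n$. This proves the first claim.

For the second, form $J=\lfloor r\rfloor$ blocks of $b=\lfloor n/J\rfloor\ge n/(2r)$ samples. Let $L$ be the log-likelihood ratio of a block, and put $p_j=P^b(L>2\epsilon/j)$ for $1\le j\le J$.

The event that the first $j$ blocks all exceed $2\epsilon/j$ has probability $p_j^j$ under $P^n$. Under $Q^n$ its probability is at most $e^{-2\epsilon}p_j^j$. Hence
$$
p_j^j\le\frac{\delta}{1-e^{-\epsilon}}\le\frac{2\delta}\epsilon\le e^{-r/2}.
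$$
Using $(1-e^{-L/2})^2\le\min(L,1)^2$ for $L\ge0$, and integrating the tail of $L$, we obtain
$$
\int_{L>0}\big(\sqrt{P^b}-\sqrt{Q^b}\big)^2\le\frac{2\delta}\epsilon+\frac{4\epsilon^2}{J^2}+4\epsilon^2\sum_{j=2}^J\Big(\frac1{(j-1)^2}-\frac1{j^2}\Big)e^{-r/(2j)}\le\frac{C\epsilon^2}{r^2}.
$$
The last step uses $j^{-3}e^{-r/(2j)}\le Cr^{-3}$ and $\delta r^2\le C\delta^{3/4}\le C\epsilon^3$. By symmetry, $H^2(P^b,Q^b)\le C\epsilon^2/r^2$.

Privacy also gives
$$
1-\tfrac12H^2(P^b,Q^b)\ge\int\min(P^b,Q^b)\ge e^{-\epsilon}(1-\delta)\ge\tfrac13.
$$
By multiplicativity,
$$
bH^2(P,Q)\le-2\log\big(1-\tfrac12H^2(P^b,Q^b)\big)\le3H^2(P^b,Q^b).
$$
The second claim follows. ∎

### E Proof of Proposition 1

Theorems 1(b) and 2(a) imply that $c$ is positive below $\alpha_*$ and zero above it. For lower bounds on $c$, Section 3.1 lets us consider a permutation-invariant rule of size $m$ satisfying (1). Write $\delta=\delta_g(1,\log K)$.

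**Part 1.** For $\alpha\in(0,1]$, partition $X$ into finitely many measurable cells on which every discriminator varies by at most $\alpha/2$. Move the mass of each cell to a representative. Mix in the uniform distribution on the representatives with weight $\alpha/2$. The error is at most $\alpha$. All masses are bounded below, so their square roots are Lipschitz in $\mu$, and $\Lambda(\alpha)<\infty$.

**Part 2.** Draw the records $x_i$ independently and uniformly from $T$ points with disjoint unit balls $B(\cdot)$. The discriminator $(1-\mathrm{dist}(\cdot,D))_+$ gives $1-\alpha\le\sum_ig_D(B(x_i))$. Replacing $x_i$ in the training set by an independent draw gives
$$
\mathbb Eg_D(B(x_i))\le K/T+\delta.
$$
Letting $T\to\infty$ yields $m\delta\ge1-\alpha$. Equality is attained by copying with probability $1-\alpha$ and otherwise returning a fixed point.

**A lower bound for parts 3 and 4.** Suppose there are arbitrarily long sequences of points and discriminators with $f_j(x_i)=\mathbf 1[i\le j]$. This holds for thresholds, and for every binary class of infinite Littlestone dimension by a theorem of Shelah (see Alon et al., 2019). We show that $c(\alpha)\ge1-2\alpha$, starting with a Ramsey argument of the kind used in that paper.

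Fix $\gamma>0$. Color each index set $j_0<\dots<j_m$ by the vector
$$
\big(g_{\{x_{j_l}:\,l\ne i\}}(f_{j_i})\big)_{i=0}^m,
$$
rounded to multiples of $\gamma$. Ramsey's theorem gives arbitrarily large homogeneous sets. If $(p_0,\dots,p_m)$ is the color of one, accuracy gives $p_m-p_0\ge1-2\alpha-2\gamma$. Choose $i$ with
$$
p_i-p_{i-1}\ge(1-2\alpha-2\gamma)/m.
$$

Fix $i-1$ records at the bottom of the homogeneous set and $m-i$ at the top. Between them, alternate $T$ choices for the remaining record with $T$ discriminators. This gives pairwise neighboring laws $P_1,\dots,P_T$ and discriminators $h_1,\dots,h_T$. The value $P_a(h_b)$ is within $\gamma$ of $p_i$ if $a\le b$, and within $\gamma$ of $p_{i-1}$ otherwise.

By Hilbert's inequality, the matrix $A_{ab}=1/(b-a+\frac12)$ has operator norm at most $\pi$. Its positive entries and its negative entries each have total magnitude $T\log T+O(T)$. Split $P_a$ into $\min(P_a,KP_1)$ and a remainder of mass at most $\delta$. Apply the operator norm bound pointwise to the densities of the first parts with respect to $P_1$. This yields
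$$
(p_i-p_{i-1}-2\gamma)T\log T-O(T)\le\sum_{a,b}A_{ab}P_a(h_b)\le\pi KT+\delta T\log T+O(T).
$$
Letting $T\to\infty$ and then $\gamma\to0$ gives $m\delta\ge1-2\alpha$.

**Part 3.** For $\alpha\le1/2$, copy with probability $1-2\alpha$, and otherwise return $0$ or $1$ with equal probability. This rule has error at most $\alpha$ and matches the lower bound.

**Part 4.** The lower bound above covers infinite Littlestone dimension. For finite dimension we use Ghazi et al. (2021, Corollary 1.2). For fixed $\gamma>0$, they give a $(1/2,\delta)$-private algorithm on $k=\mathrm{poly}(\log(1/\delta))$ records which, with probability at least $1-\gamma$, estimates every empirical discriminator average within $\gamma$.

Replace its answers by a distribution agreeing with them within $\gamma$, or by a fixed distribution if there is none. Averaging over the algorithm's randomness gives a $3\gamma$-accurate rule with $\delta_g(1,1/2)\le\delta$. Since $k\delta\to0$ as $\delta\to0$, we have $c(3\gamma)=0$. Hence $\alpha_*=0$. ∎
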